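# The Limits of Shrinkage: Variational Problems, Compression, and the Role of Wavelets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chambolle, DeVore, Lee, and Lucier showed that wavelet shrinkage solves a variational problem with a Besov penalty. We ask which problems shrinkage can solve, and whether another dictionary would solve more. Consider the functional $\|f-g\|_{L_2}^2+\lambda\|Ag\|_{L_1}$ on the plane, where $A$ is an elliptic homogeneous Fourier multiplier of order $k>0$ with smooth symbol. We prove a dichotomy. Either shrinkage of Meyer wavelet coefficients minimizes the functional within a constant factor for all data, or no map of the form analysis, coefficientwise nonlinearity, synthesis does so. The analysis and synthesis may be any bounded operators, and the nonlinearities any Borel functions of uniformly bounded gain. An explicit condition on the symbol decides the case. The dichotomy also holds in every dimension for isotropic operators on scalar images. We then show that, for $1\le p<2$, no frame represents all translates, rotations, and dilates of an image more sparsely in $\ell_p$ than wavelets do, apart from a constant depending on the frame. Finally, among $p$-homogeneous penalties, $1\le p<2$, that respect these symmetries, are finite on wavelets, and control the $L_2$ norm, only the Besov penalties of minimal smoothness decouple in a Riesz basis.

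## 1. Introduction

We pursue three questions about shrinkage. The first concerns problems of the following type: given an image $f\in L_2(\mathbb R^d)$ and $\lambda>0$, minimize over $g$ the functional

$$E(f,g):=\|f-g\|^2+\lambda J(g).\tag{1}$$

Here $\|\cdot\|$ is the $L_2$ norm and $J$ is a penalty with values in $[0,\infty]$. A map $T$ is a *near-minimizer* if there is a constant $C$ such that

$$E(f,Tf)\le C\inf_gE(f,g)\qquad\text{for all }f\in L_2.\tag{2}$$

Chambolle, DeVore, Lee, and Lucier [5] observed that (1) separates into scalar problems when $J$ is the $p$th power of the wavelet norm of $B^\alpha_p(L_p)$. For $p=1$ the exact minimizer is wavelet shrinkage. The total variation penalty of Rudin, Osher, and Fatemi [16] does not separate. Nevertheless, Cohen, DeVore, Petrushev, and Xu [7] proved that Haar thresholding is a near-minimizer for it in the plane. The underlying estimates were extended to other wavelets and dimensions in [6], [20], and [3].

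These results are sufficient conditions. Where wavelets fail, one might hope to succeed with curvelets, a learned dictionary, or a better nonlinearity. To cover such attempts, we call

$$Tf=\sum_n\delta_n\big(\langle f,\tilde\phi_n\rangle\big)\,\phi_n\tag{3}$$

a *shrinkage network* if $\{\phi_n\}$ and $\{\tilde\phi_n\}$ are Bessel sequences and the $\delta_n$ are Borel functions with $|\delta_n(u)|\le C|u|$ uniformly in $n$. No relation between the two sequences is assumed. The class contains hard and soft thresholding in any frame, with any thresholds. It also contains every network with one hidden layer, bounded weight operators, uniformly Lipschitz activations, and $T0=0$.

Let $A(\xi)$ be a complex $n_1\times n_0$ matrix that is smooth and injective for $\xi\ne0$, is positively homogeneous of degree $k>0$, and satisfies $A(-\xi)=\overline{A(\xi)}$. It defines a Fourier multiplier $A$ on images with values in $\mathbb R^{n_0}$. Let $J_A(g)$ be the total mass of $Ag$ if this is a finite measure, and $\infty$ otherwise. For a real unit vector $e\in\mathbb R^{n_1}$, define the closed symmetric cone

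$$Z_e:=\{0\}\cup\{\xi\neq0: e\in\operatorname{range}A(\xi)\}.$$

Let $r_*(A)$ be the largest dimension of a subspace contained in some $Z_e$. Let $r^*(A)$ be the least $r$ such that every $Z_e$ meets some subspace of codimension $r$ only at the origin. Clearly $r_*\le r^*$.

**Theorem 1.** *Let $J=J_A$.*

*(a) If $2k>r^*(A)$, then soft shrinkage of the Meyer wavelet coefficients at level $j$ by $\lambda2^{j(k-d/2)}$ is a near-minimizer, with a constant independent of $\lambda$.*

*(b) If $2k\le r_*(A)$, then no shrinkage network is a near-minimizer for any $\lambda>0$.*

*(c) We have $r_*=r^*$ if $d\le2$, and also if $n_0=1$ and $A$ is isotropic. In these cases some shrinkage network is a near-minimizer if and only if wavelet shrinkage is one.*

Isotropic means that $A(O\xi)=\varrho(O)A(\xi)$ for all orthogonal $O$, with invertible matrices $\varrho(O)$. The condition $r_*<d$ is Van Schaftingen's cancellation condition [19]. The numbers $d-r^*$ and $d-r_*$ correspond to the dimensions $\ell_{\mathcal A}$ and $\ell^*_{\mathcal A}$ of [1].

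Part (b) is the main point. Its proof applies a commutator estimate of Rochberg and Weiss [14] and Kalton [10] to each neuron, regarded as a function of the position of the image.

Our second question concerns compression. Donoho [8] showed that an unconditional basis of a function class is essentially the best orthogonal basis for compressing that class. We prove an optimality statement for a single image whose position, orientation, and size are unknown. A *similarity* is a unitary map

$$Ug(x)=a^{d/2}g(aO(x-z)),\qquad a>0,\quad O\text{ orthogonal},\quad z\in\mathbb R^d.$$

We write $f_Q$ for the Meyer wavelet coefficients of $f$. In the next two theorems, images are scalar.

**Theorem 2.** *Let $\{\phi_n\}$ be a frame of $L_2(\mathbb R^d)$ and let $1\le p<2$. There is a constant $C$, depending on the frame and on $p$, such that for every $f\in L_2$,*

$$\|(f_Q)\|_{\ell_p}\le C\sup_U\big\|(\langle Uf,\phi_n\rangle)_n\big\|_{\ell_p}.\tag{4}$$

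*For $1<p<2$ the same holds with weak $\ell_p$ on both sides.*

Our last question is whether the observation of [5] has a converse. Let $1\le p<2$ and $\alpha>0$. We call $J$ an *invariant penalty* of degree $p$ and smoothness $\alpha$ if it is finite on the Meyer wavelets and

$$J(cg)=|c|^pJ(g),\qquad J(Ug)\asymp a^{\alpha p+dp/2-d}J(g).\tag{5}$$

Convexity is not assumed.

**Theorem 3.** *Let $J$ be such a penalty. Assume either that*

*(i) $\|g\|^p\le CJ(g)$, which forces $1/p=\alpha/d+1/2$; or that*

*(ii) $p=1$, and $CJ(g)$ bounds the $\ell_\kappa$ norm of the wavelet coefficients of $g$ at level $0$, for some $\kappa<\infty$.*

*Let $\{\phi_n\}$ be any Riesz basis, with dual basis $\{\tilde\phi_n\}$.*

*(a) If $J(g)\asymp\sum_nJ_n(\langle g,\tilde\phi_n\rangle)$ for some functions $J_n\ge0$, then $J$ is equivalent to the $p$th power of the homogeneous $B^\alpha_p(L_p)$ norm.*

*(b) If a rule (3) in this basis, with arbitrary $\delta_n$, is a near-minimizer for some $\lambda$, then*

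$$\|g\|^2\le CJ(g)\,\|g\|^{2-p}_{B^{-\beta}_\infty(L_\infty)},\qquad\beta=\frac{\alpha p}{2-p}.\tag{6}$$

For total variation, (6) is the improved Sobolev inequality of [6] and [11]. Part (b) makes it a necessary condition for shrinkage in any Riesz basis.

Section 2 fixes notation and proves Theorem 1(c). Sections 3 and 4 prove parts (a) and (b). Section 5 compares an arbitrary frame with wavelets and proves Theorem 2, and Section 6 uses the same comparison to prove Theorem 3. Section 7 gives examples. Two estimates are deferred to the Appendices.

## 2. Wavelets, Frames, and Penalties

We use the real orthonormal Meyer basis $\{\psi_Q\}$ [12]. The index $Q$ records a dyadic cube of side $2^{-j(Q)}$ with corner $x_Q$, a choice of generator, and, for vector images, a coordinate direction. The generators are Schwartz functions whose spectra are compact and omit the origin.

Given $s<d$, put $w_Q:=2^{-j(Q)s/2}$. For any positive weights $w_n$, let $L_q(w)$ denote the sequence space for the measure that gives the index $n$ mass $w_n^2$. Set

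$$\|g\|_{[q]}:=\|(g_Q/w_Q)\|_{L_q(w)},\qquad1\le q\le\infty.\tag{7}$$

Then $\|g\|_{[2]}=\|g\|$. When $s=d-2\alpha p/(2-p)$, the norms $\|g\|_{[p]}$ and $\|g\|_{[\infty]}$ are the homogeneous Besov norms in Theorem 3.

Let $\theta_Q:=2^{-j(Q)d}|\nabla|^d\psi_Q$. The matrix $\langle U\psi_P,\theta_Q\rangle$ vanishes unless $2^{j(Q)}\asymp a2^{j(P)}$, and its absolute row and column sums are bounded uniformly in $U$. Schur's test gives

$$\big\|(\langle Uh,\theta_Q\rangle/w_Q)\big\|_{L_q(w)}\le Ca^{s(1/2-1/q)}\|h\|_{[q]}.\tag{8}$$

The same holds with $\psi_Q$ in place of $\theta_Q$.

A sequence is *Bessel* if $\sum_n\langle f,\phi_n\rangle^2\le C\|f\|^2$. It is a *frame* if the reverse bound also holds. Taking $g=f$ and $g=0$ in (2), we see that every near-minimizer satisfies

$$\|f-Tf\|^2\le C\lambda J(f),\qquad\lambda J(Tf)\le C\|f\|^2.\tag{9}$$

The penalty $J_A$ is a lower semicontinuous seminorm on $L_2$, possibly infinite. We write $A^\dagger=(A^*A)^{-1}A^*$, and $\Pi=AA^\dagger$ for the projection onto the range of the symbol.

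We can now prove Theorem 1(c). If some $Z_e$ is $\mathbb R^d$, both numbers equal $d$. If every $Z_e$ is $\{0\}$, both are $0$. These are the only cases when $d=1$. In the remaining case for $d=2$, some $Z_e$ contains a line and each $Z_e$ meets some line only at $0$, so both numbers are $1$.

For scalar isotropic $A$ with $d\ge3$, consider the map $\xi\mapsto\mathbb CA(\xi)$ from the sphere to projective space. The kernel of its differential at $\xi$ is invariant under the orthogonal maps fixing $\xi$. By isotropy, the map is therefore either constant or an immersion. If it is constant, each $Z_e$ is $\{0\}$ or $\mathbb R^d$. If it is an immersion, its fibers are finite. Each $Z_e$ is then $\{0\}$ or a finite union of lines, and meets some hyperplane only at $0$. In either case $r_*=r^*$.

## 3. Variational Problems That Wavelet Shrinkage Solves

Assume $2k>r^*(A)$ and take $s=d-2k$. Write $\operatorname{soft}_t(u)=\operatorname{sgn}(u)(|u|-t)_+$ and

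$$S_\lambda f:=\sum_Q\operatorname{soft}_{\lambda w_Q}(f_Q)\psi_Q.$$

Fix $g\ne0$ with $J(g)<\infty$ and put $\mu=Ag$. Let $G_j$ be the Gaussian density with covariance $4^{-j}I$. Let $\omega(x)=c(1+|x|)^{-d-1}$ have integral one, and let $\omega_j=2^{jd}\omega(2^j\cdot)$. Define

$$m_j:=\omega_j*|G_j*\mu|,\qquad\tau_j:=\lambda2^{2kj},\qquad Y_j:=m_j/\tau_j.$$

Every convolution $F$ of $\omega_j$ with a nonnegative function satisfies

$$F(x)\le(1+2^j|x-y|)^{d+1}F(y).\tag{10}$$

The hypothesis on $k$ enters only through the following estimate, proved in Appendix I:

$$\sum_{j\in\mathbb Z}\int\tau_j\min(Y_j^2,1)\,dx\le CJ(g).\tag{11}$$

Each generator can be written as $G_0*A^*\vartheta$ with $\vartheta$ a Schwartz function. Hence, for $j=j(Q)$ and every $N$,

$$|g_Q|\le C\lambda w_QY_j(x_Q),\qquad\lambda w_Q|A\psi_Q(x)|\le C_N\tau_j(1+2^j|x-x_Q|)^{-N}.\tag{12}$$

Since $\lambda w_Q^2=2^{-jd}\tau_j$, it follows from (10)–(12) that

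$$\|g-S_\lambda g\|^2=\sum_Q\min(g_Q^2,\lambda^2w_Q^2)\le C\lambda J(g).\tag{13}$$

We next show that shrinkage increases the penalty by at most a constant factor. Let $P_j$ project onto the wavelets of levels less than $j$, and let $F_j=AP_jg$. We claim that

$$|F_j|+|F_{j+1}|\le Cm_j.\tag{14}$$

By scaling, take $j=0$. Choose a Schwartz function $\Phi$ whose Fourier transform equals one near the origin and is supported in a ball missing the spectra of all wavelets of nonnegative level. Both $P_0$ and $P_1$ fix $\Phi*g$. Moreover, $A(\Phi*g)=\Phi*\mu$ is the convolution of $G_0*\mu$ with a Schwartz function, so it is bounded by $Cm_0$. The projections of $g-\Phi*g$ involve only a bounded number of levels. Their coefficients are bounded by $Cm_0(x_Q)$ for the reason given before (12). This proves (14).

Let $g^j$ be the part of $S_\lambda g$ at level $j$, and let $E_j=\{Y_j>1\}$. Shrinkage moves each coefficient by at most $\lambda w_Q$, so

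$$|Ag^j-(F_{j+1}-F_j)|\le C\tau_j.$$

Also $|\operatorname{soft}_t(u)|\le u^2/t$, so (10) and (12) give $|Ag^j|\le C\tau_jY_j^2$. Using the first bound on $E_j$ and the second off $E_j$, we obtain

$$\big|Ag^j-1_{E_j}(F_{j+1}-F_j)\big|\le C\tau_j\min(Y_j^2,1).$$

Sum over $-L\le j<L$. For fixed $x$, the indices with $x\in E_j$ form maximal runs $i\le j<l$, and each run contributes $F_l(x)-F_i(x)$. If $l<L$, then $x\notin E_l$, and (14) gives $|F_l(x)|\le C\tau_{l-1}$. Similarly, $|F_i(x)|\le C\tau_i$ if $i>-L$. Thus

$$\Big|\sum_{-L\le j<L}Ag^j\Big|\le C(m_{-L}+m_L)+C\sum_j\tau_j\min(Y_j^2,1).$$

Since $\int m_j\le J(g)$, estimate (11) and lower semicontinuity yield

$$J(S_\lambda g)\le CJ(g).\tag{15}$$

Now let $f\in L_2$ be arbitrary. The map $I-S_\lambda$ is nonexpansive, so (13) gives $\|f-S_\lambda f\|^2\le CE(f,g)$. By treating $|v|\le t$ and $|v|>t$ separately, one checks that

$$t\,|\operatorname{soft}_t(u)-\operatorname{soft}_t(v)|\le2|u-v|^2+2\min(v^2,t^2).$$

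Together with $J(\psi_Q)\le Cw_Q$ and (13), this gives $\lambda J(S_\lambda f-S_\lambda g)\le CE(f,g)$. By (15), $E(f,S_\lambda f)\le CE(f,g)$. The same conclusion holds for $g=0$, where (13) and (15) are trivial. This proves Theorem 1(a).

## 4. Variational Problems That No Shrinkage Network Solves

We first show that every shrinkage network, when averaged over contrast and position, nearly commutes with singular integrals. We then construct an image that a near-minimizer must keep, while a singular integral of that image must be suppressed.

**Averaging a network.** Let $T$ be given by (3), let $0<t_0<t_1$, and put $\Lambda=\log(t_1/t_0)$. Let $\overline Tf$ be the weak average of $T(tf)/t$ over $t_0\le|t|\le t_1$, with respect to the probability measure $dt/(2\Lambda|t|)$. Then $\overline T$ has the form (3), with nonlinearities

$$\Omega_n(u)=u\,\Theta_n(\log|u|),\qquad\Theta_n(y)=\frac1\Lambda\int_{y+\log t_0}^{y+\log t_1}\frac{\delta_n(e^v)-\delta_n(-e^v)}{2e^v}\,dv.$$

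The integrand is uniformly bounded. Hence $|\Theta_n|\le C$ and $\operatorname{Lip}\Theta_n\le C/\Lambda$. In particular, the $\Omega_n$ are uniformly Lipschitz.

Let $M$ be convolution with a finite, real, even measure $\varkappa$. Appendix II shows that

$$\|\Omega_n(Mu)-M\Omega_n(u)\|\le\frac C\Lambda\|u\|,\tag{16}$$

where $C$ depends on $M$ only through its norms on $L_{3/2}$ and $L_3$. Write $f_z=f(\cdot-z)$. We claim that for $f,h\in L_2$, as the side of the cube $W$ tends to infinity,

$$\limsup\frac1{|W|}\left|\int_W\Big(\langle\overline T(Mf_z),h_z\rangle-\langle\overline Tf_z,Mh_z\rangle\Big)dz\right|\le\frac C\Lambda\|f\|\,\|h\|.\tag{17}$$

Put $u_n(z)=\langle f_z,\tilde\phi_n\rangle$ and $v_n(z)=\langle h_z,\phi_n\rangle$. The $\ell_2$-valued functions $u$ and $v$ are bounded by $C\|f\|$ and $C\|h\|$. The integral in (17) equals

$$\sum_n\int_W\big(\Omega_n(Mu_n)v_n-\Omega_n(u_n)Mv_n\big)\,dz.$$

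We have

$$|M(1_Wu)-1_WMu|_{\ell_2}(z)\le C\|f\|\int|1_W(z-y)-1_W(z)|\,d|\varkappa|(y),$$

and the right side has $L_2$ norm $o(|W|^{1/2})$. The same applies to $v$. Up to an error $o(|W|)$, the integral in (17) is therefore

$$\sum_n\big\langle\Omega_n(M(1_Wu_n))-M\Omega_n(1_Wu_n),\,1_Wv_n\big\rangle.$$

Now (16) and the Cauchy–Schwarz inequality prove (17).

**A scalar construction.** Assume $r:=r_*(A)\ge2k$, and choose $e$ and an $r$-dimensional subspace $H\subset Z_e$. Take a compactly supported probability measure $\rho$ on $H$ with

$$\rho(B(x,\epsilon))\asymp\epsilon^{r-2k}\qquad(x\in\operatorname{supp}\rho,\ 0<\epsilon\le1).$$

A product of Cantor measures will do, or a point mass if $r=2k$. Let $\Delta_i$ be the Littlewood–Paley operator on $H$ with symbol $\varphi(2^{-i}\xi)-\varphi(2^{1-i}\xi)$. Here $\varphi$ is smooth and even, equals one for $|\xi|\le1$, and vanishes for $|\xi|\ge2$.

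Let $q$ be a large integer and $\epsilon_j=2^{-3qj}$. Choose smooth functions $0\le\eta_j\le1$ that equal one within distance $\epsilon_j$ of $\operatorname{supp}\rho$, vanish beyond distance $2\epsilon_j$, and satisfy $|\partial^\gamma\eta_j|\le C_\gamma\epsilon_j^{-|\gamma|}$. The support of $\eta_j$ has volume at most $C\epsilon_j^{2k}$. It occupies a fraction at most $C(\epsilon_j/R)^{2k}$ of any ball of radius $R\ge\epsilon_j$. These facts and the derivative bounds give

$$\|\Delta_i\eta_j\|_\infty\le C\min\big((2^i\epsilon_j)^{2k},(2^i\epsilon_j)^{-4k}\big),\qquad\|\Delta_i\eta_j\|_1\le C\epsilon_j^{2k}.\tag{18}$$

For an integer $L\ge1$, define

$$V=\sum_{j=1}^L(-1)^j\eta_j,\qquad M=\sum_{j=1}^L(-1)^j\sum_{|i-3qj|\le q}\Delta_i,\qquad\nu=\sum_{i=0}^{3q(L+1)}\Delta_i\rho.$$

By (18), we can fix $q$, independently of $L$, so that $\|M\eta_j-(-1)^j\eta_j\|_\infty\le1/2$ for $1\le j\le L$. Since $M\nu=M\rho$, we obtain

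$$\langle\nu,MV\rangle=\int MV\,d\rho\ge L/2.$$

The $\eta_j$ decrease with $j$, so $|V|\le1$. The sum defining $\nu$ telescopes, so $\|\nu\|_1\le C$. From (18),

$$2^{ik}\|\Delta_i\eta_j\|_2\le C2^{-k|i-3qj|}.$$

Also $\|\Delta_i\rho\|_2^2\le\|\Delta_i\rho\|_1\|\Delta_i\rho\|_\infty\le C2^{2ki}$ for $i\ge0$. Consequently,

$$\big\||\nabla|^kV\big\|_2^2+\big\||\nabla|^{-k}\nu\big\|_2^2\le CL.$$

By the Mikhlin theorem [17], $M$ is bounded on $L_{3/2}$, $L_2$, and $L_3$ uniformly in $L$. The same bounds hold on $\mathbb R^d$ when $M$ acts in the $H$ variables.

**The test images.** Take a nonzero Schwartz function $\chi$ on $H^\perp$ with compact spectrum and $|\chi|\le1$. Put $\chi_R=\chi(\cdot/R)$ and $N=R^{d-r}$. If $r=d$, take $\chi_R=1$. Define

$$f=A^\dagger(e\,\nu\otimes\chi_R),\qquad h=A^*(e\,V\otimes\chi_R).$$

The symbol $\Pi(\xi)e-e$ vanishes on $H\setminus\{0\}$. On the spectrum of $\nu\otimes\chi_R$, it is therefore a sum of coordinates of $H^\perp$ multiplied by $C_c^\infty$ functions that do not depend on $R\ge1$. Hence

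$$\|Af-e\,\nu\otimes\chi_R\|_1\le C_LN/R.$$

Taking $R$ large in terms of $L$, we obtain, with constants independent of $L$,

$$J(f)\le CN,\qquad\|f\|^2+\|h\|^2\le CLN,\qquad\langle f,Mh\rangle\ge cLN.$$

Moreover, $|\langle g,h_z\rangle|\le J(g)$ for every $g$ and $z$, because $|V\otimes\chi_R|\le1$.

Suppose that $T$ is a near-minimizer for a fixed $\lambda$. For $L^{-2/3}\le|t|\le L^{-1/3}$ and every $z$, the two inequalities in (9) give

$$t^{-1}\langle T(tf_z),Mh_z\rangle\ge cLN-C(N/|t|)^{1/2}(LN)^{1/2}\ge cLN-CL^{5/6}N$$

and

$$\big|t^{-1}\langle T(tMf_z),h_z\rangle\big|\le C|t|LN\le CL^{2/3}N.$$

Average over this range of $t$, for which $\Lambda=\frac13\log L$, and apply (17). We find

$$c-CL^{-1/6}\le C/\log L,$$

which is false for large $L$. This proves Theorem 1(b).

## 5. Compression in an Arbitrary Frame

Theorems 2 and 3 both rest on the following comparison. It uses Calderón's reproducing formula in the manner of coorbit theory [9], with a density count similar in spirit to that of [13].

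Let $s<d$. Let $\{\phi_n\}$ be a Bessel sequence with weights $w_n>0$, and put

$$x_n(f):=\langle f,\phi_n\rangle/w_n,\qquad\sigma(\Gamma):=\sum_{n\in\Gamma}w_n^2.$$

**Lemma.** *Suppose there are $\eta>0$ and sets of indices $\Gamma_Q$ such that*

$$|\langle\psi_Q,\phi_n\rangle|\ge\eta\,w_n/w_Q\quad(n\in\Gamma_Q),\qquad\sigma(\Gamma_Q)\ge\eta\,w_Q^2,\tag{19}$$

*and such that each $n$ belongs to at most $1/\eta$ of the sets at each level. Let $1\le q\le\infty$, with dual exponent $q'$, and let $f\in L_2$. Suppose that for every similarity $U$ we can write $x(Uf)=x'+x''$ with*

$$\|x'\|_{L_q(w)}\le a^{s(1/2-1/q)}N_1,\qquad\|x''\|_{L_2(w)}\le N_2.$$

*Then every finite wavelet sum $h$ satisfies*

$$|\langle f,h\rangle|\le C\big(N_1\|h\|_{[q']}+N_2\|h\|\big),\tag{20}$$

*with $C$ independent of $f$ and $h$.*

*Proof.* Give the similarities the measure $dU=c\,dz\,dO\,da/a$. With the proper constant $c$,

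$$\int\langle Uf,\zeta\rangle\langle Uh,\theta_Q\rangle\,dU=2^{-j(Q)d}\langle f,h\rangle\langle\zeta,\psi_Q\rangle\qquad(\zeta\in L_2).\tag{21}$$

To see this, apply Plancherel's theorem in $z$. Integration in $O$ and $a$ then produces a multiple of $|\xi|^{-d}\langle f,h\rangle$, and the power of $|\xi|$ cancels the one in $\widehat{\theta_Q}$. The integral converges absolutely, because

$$|\langle Uh,\theta_Q\rangle|\le C_h\,1_{\{|\log_2a-j(Q)|\le C_h\}}\big(1+2^{j(Q)}|z-x_Q|\big)^{-d-1}.\tag{22}$$

Let $\mathcal F_L$ consist of the indices with $1\le j(Q)\le L$ whose cubes lie in $[0,1]^d$. Assign each $n\in\bigcup_{\mathcal F_L}\Gamma_Q$ to one $Q\in\mathcal F_L$ of least level with $n\in\Gamma_Q$. This gives disjoint sets $\Gamma'_Q\subset\Gamma_Q$. By (19) and the Bessel bound, $\sigma(\Gamma'_Q)\le Cw_Q^2$. Hence the functions

$$\zeta_Q:=\sum_{n\in\Gamma'_Q}\operatorname{sgn}\langle\psi_Q,\phi_n\rangle\,\frac{w_n}{w_Q}\,\phi_n$$

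are uniformly bounded in $L_2$.

The numbers $\pi_Q=2^{-j(Q)d}w_Q^{-2}=2^{-j(Q)(d-s)}$ decrease geometrically with the level. The overlap hypothesis and our assignment therefore give

$$\sum_{\mathcal F_L}2^{-j(Q)d}\langle\zeta_Q,\psi_Q\rangle\ge\eta\sum_{\mathcal F_L}\pi_Q\sigma(\Gamma'_Q)\ge c\sum_{\mathcal F_L}\pi_Q\sigma(\Gamma_Q)\ge cL.$$

Summing (21), we obtain

$$cL\,|\langle f,h\rangle|\le\int\Big|\sum_{\mathcal F_L}\langle Uf,\zeta_Q\rangle\langle Uh,\theta_Q\rangle\Big|\,dU.$$

By (22), the region $z\notin[-1,2]^d$ contributes at most $C_h\|f\|\sum_{j\ge1}2^{-j}$. In the remaining region, the integrand is supported on a set of measure at most $C(L+C_h)$. It is bounded by

$$\sum_{Q\in\mathcal F_L}\sum_{n\in\Gamma'_Q}w_n^2\,|x'_n+x''_n|\,\frac{|\langle Uh,\theta_Q\rangle|}{w_Q}.$$

Use Hölder's inequality, the disjointness of the $\Gamma'_Q$, the bound $\sigma(\Gamma'_Q)\le Cw_Q^2$, and (8). The powers of $a$ cancel, and this sum is at most the right side of (20). Divide by $L$ and let $L\to\infty$. ∎

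We now prove Theorem 2, taking $s=0$ and $w_n=1$. For either assertion, we may suppose that the right side is finite for some $f_0\ne0$, since otherwise there is nothing to prove. Fix $\bar p\in(p,2)$. The frame coefficients of the functions $Uf_0$ are uniformly bounded in $\ell_{\bar p}$.

Choose a wavelet $h$ with $\langle f_0,h\rangle\ne0$. Formulas (21) and (22) express each generator as an integrable superposition of the $Uf_0$. Every $\psi_Q$ is the image of a generator under a similarity. By Minkowski's inequality, the sequences $(\langle\psi_Q,\phi_n\rangle)_n$ are thus uniformly bounded in $\ell_{\bar p}$.

The lower frame bound keeps their $\ell_2$ norms away from zero. Hence each has an entry of absolute value at least some fixed $\eta>0$; let $\Gamma_Q$ consist of its index. The overlap is bounded because $\sum_Q\langle\psi_Q,\phi_n\rangle^2=\|\phi_n\|^2\le C$. The Lemma with $q=p$ and $N_2=0$ now gives (4) by duality.

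For the weak estimate, suppose that $\#\{n:|\langle Uf,\phi_n\rangle|>t\}\le Kt^{-p}$ for all $U$ and $t$. Splitting the coefficients at height $t$, we may take

$$q=1,\qquad N_1=CKt^{1-p},\qquad N_2^2=CKt^{2-p}.$$

Let $h=\sum\operatorname{sgn}(f_Q)\psi_Q$, summed over the $N$ indices with $|f_Q|>t$. Then (20) gives

$$tN\le CKt^{1-p}+C(Kt^{2-p}N)^{1/2}.$$

Thus $N\le CKt^{-p}$, which completes the proof of Theorem 2.

## 6. Penalties That Decouple

We turn to Theorem 3. Put

$$s=d-\frac{2\alpha p}{2-p},\qquad g_n=\langle g,\tilde\phi_n\rangle,\qquad w_n=J(\phi_n)^{1/(2-p)}.$$

Then (5) says that $J(Ug)^{1/p}\asymp a^{s(1/2-1/p)}J(g)^{1/p}$. Either (i) or (ii) gives $w_n>0$. We first show that, under the hypothesis of either (a) or (b),

$$\sum_{|g_n|\le tw_n}g_n^2\le Ct^{2-p}J(g)\qquad(t>0).\tag{23}$$

In case (a), $J_n(0)=0$ because $J(0)=0$. Testing on multiples of $\phi_n$ gives

$$J(g)\asymp\sum_nw_n^{2-p}|g_n|^p,\tag{24}$$

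which implies (23).

In case (b), $T0=0$, so $T(u\phi_n)=\delta_n(u)\phi_n$. By (9), $|\delta_n(u)|^pw_n^{2-p}\le Cu^2$. Hence $|\delta_n(u)|\le|u|/2$ whenever $|u|\le cw_n$. The Riesz bounds and (9) then give

$$\sum_{|g_n|\le cw_n}g_n^2\le C\|g-Tg\|^2\le CJ(g),$$

and (23) follows by homogeneity.

All $w_n$ are finite. Otherwise, letting $t\to0$ in (23) would make some $\tilde\phi_n$ orthogonal to every wavelet.

Next we verify the hypotheses of the Lemma. Put

$$u_{nQ}=\frac{w_Q}{w_n}\langle\psi_Q,\tilde\phi_n\rangle,\qquad v_{nQ}=\frac{w_Q}{w_n}\langle\psi_Q,\phi_n\rangle.$$

Then

$$\sum_nw_n^2u_{nQ}v_{nQ}=w_Q^2,\qquad\sum_nw_n^2(u_{nQ}^2+v_{nQ}^2)\le Cw_Q^2.$$

Since $J(\psi_Q)\le Cw_Q^{2-p}$, estimate (23) and the Cauchy–Schwarz inequality show that the terms with $|u_{nQ}|\le\eta$ contribute at most $C\eta^{1-p/2}w_Q^2$ to the first sum. The terms with $|u_{nQ}|>\eta$ and $|v_{nQ}|\le\eta^2$ contribute at most $C\eta w_Q^2$. For small $\eta$, the set

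$$\Gamma_Q=\{n:|u_{nQ}|>\eta,\ |v_{nQ}|>\eta^2\}$$

therefore contributes at least $w_Q^2/2$.

We also have, for all $n$ and $j$,

$$\sum_{j(Q)=j}|v_{nQ}|^\kappa\le C.$$

Under (i) this holds with $\kappa=2$, since $w_Q=1$ and $w_n\ge c$. Under (ii) it is the hypothesis, rescaled to level $j$ and applied to $\phi_n$. It bounds the overlap of the $\Gamma_Q$ at each level. It also gives $|v_{nQ}|\le C$, whence $w_Q^2/2\le C\sigma(\Gamma_Q)^{1/2}w_Q$. Thus the Lemma applies to both $\{\tilde\phi_n\}$ and $\{\phi_n\}$.

To prove (a), apply it first to $\{\tilde\phi_n\}$ with $q=p$. By (24), this gives $\|g\|_{[p]}^p\le CJ(g)$.

For the reverse inequality, let $J^*(f)=\sup\{\langle f,g\rangle:J(g)\le1\}$. By (24) and (5),

$$J^*(f)\asymp\|(\langle f,\phi_n\rangle/w_n)\|_{L_{p'}(w)},\qquad J^*(Uf)\asymp a^{s(1/2-1/p')}J^*(f).$$

The Lemma for $\{\phi_n\}$, with $q=p'$, gives $|\langle f,h\rangle|\le CJ^*(f)\|h\|_{[p]}$. Letting $f$ range over finite combinations of the $\tilde\phi_n$, we obtain $J(h)\le C\|h\|_{[p]}^p$. Fatou's lemma in (24) extends this from finite wavelet sums to all of $L_2$.

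To prove (b), split the sequence $(\langle Ug,\tilde\phi_n\rangle/w_n)$ at height $ta^{s/2}$. Chebyshev's inequality and (23) allow us to take

$$q=1,\qquad N_1=C\|g\|^2/t,\qquad N_2^2=Ct^{2-p}J(g).$$

Let $h$ run through the partial wavelet sums of $g$. Then

$$\|g\|^2\le Ct^{-1}\|g\|^2\|g\|_{[\infty]}+C\big(t^{2-p}J(g)\big)^{1/2}\|g\|.$$

The choice $t=2C\|g\|_{[\infty]}$ proves (6).

## 7. Examples

Each row of the following table is obtained by computing the cones $Z_e$. In every row $r_*=r^*$. Whenever wavelet shrinkage fails, every shrinkage network fails.

| Operator $A$ | $r_*$ | Wavelet shrinkage is a near-minimizer |
|---|---|---|
| Gradient or Hessian, any $d$ | $1$ | yes |
| Fractional gradient $\nabla(-\Delta)^{(k-1)/2}$, any $d$ | $1$ | exactly when $k>1/2$ |
| $(-\Delta)^{k/2}$, any $d$ | $d$ | exactly when $k>d/2$ |
| Symmetric gradient of a planar field | $1$ | yes |
| Divergence and curl of a planar field | $2$ | no |

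The last two penalties have the same scaling, and both lie between the $B^1_1(L_1)$ and $B^1_\infty(L_1)$ norms. Those inclusions, which motivated the comparison with total variation in [5], therefore do not decide whether shrinkage works.

For the planar penalties $B^1_q(L_1)$ with $1<q\le\infty$, the minimizers found in [5] use thresholds that depend on the data. Some such coupling is unavoidable. These penalties satisfy (5) and (ii). A sum $g$ of $L$ wavelets from distinct levels has

$$\|g\|^2=L,\qquad J(g)\asymp L^{1/q},\qquad\|g\|_{[\infty]}=1.$$

This violates (6), so no coefficientwise rule in any Riesz basis is a near-minimizer.

Theorem 2 can be restated in terms of $N$-term approximation. In a Riesz basis, an error $O(N^{-\gamma})$ is equivalent to the coefficients lying in weak $\ell_p$, where $1/p=\gamma+1/2$. Suppose that a basis approximates all the functions $Uf$ with error $O(N^{-\gamma})$, uniformly in $U$, for some $0<\gamma<1/2$. Then wavelets achieve the same rate. In the plane this is the range $\alpha=2\gamma<1$, which contains the smoothness estimates for all 24 photographs in [5].

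For $\gamma>1/2$, the case $p=1$ of Theorem 2 forces a planar image $f$ into $B^1_1(L_1)$, so its gradient must be an integrable function. Hence no Riesz basis approximates all discs with relative error $O(N^{-\gamma})$ for any $\gamma>1/2$. The faster rates of curvelets for curved edges [4] are not uniform under magnification in this sense.

We close with the limits of these results. They are proved on $\mathbb R^d$, with Meyer wavelets, and with unspecified constants. For $d\ge3$ and operators that are anisotropic or act on vector images, Theorem 1 leaves open the range $r_*<2k\le r^*$. Theorems 2 and 3 do not treat $p<1$, and Theorem 3(b) gives only a necessary condition.

## Appendix I

We prove (11). The use of the growth of $\|G_j*\mu\|_1$ to isolate regions where $\mu$ has nearly constant direction comes from [2] and [18]. The bound obtained from a transversal subspace is in the spirit of [15].

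**Positive measures.** Put $\ell=d-r^*$. Let $\nu\ge0$ satisfy $\int\omega\,d\nu<\infty$ and $\operatorname{supp}\hat\nu\subset Z_e$. We claim that, uniformly in $e$,

$$\nu(B(0,\epsilon))\le C\epsilon^\ell\int\omega\,d\nu\qquad(0<\epsilon\le1).\tag{25}$$

The set of pairs $(e,\xi)$ with $\xi\in Z_e$ and $|\xi|=1$ is compact. Hence there is $c>0$ such that each $e$ admits an orthogonal splitting $\xi=(\xi',\xi'')$, with $\xi'\in\mathbb R^\ell$, in which $|\xi''|\ge c|\xi|$ on $Z_e$.

Take a nonnegative Schwartz function $\eta$ with compact spectrum and $\eta\ge1$ on the unit ball. Put $\eta_\epsilon(x)=\eta(x'/\epsilon,x'')$. The spectrum of $\eta_\epsilon$ meets $Z_e$ only within a fixed ball. If $\Phi$ is a fixed Schwartz function with $\hat\Phi=1$ near that ball, then

$$\int\eta_\epsilon\,d\nu=\int\Phi*\eta_\epsilon\,d\nu.$$

Since $|\Phi*\eta_\epsilon|\le C\epsilon^\ell\omega$, this proves (25).

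**A local estimate.** Let $q\ge1$ be an integer. Write $G_j=G'_j*G_{j+q}$, with $G'_j$ Gaussian. Put

$$\nu_j=|G_j*\mu|,\qquad D_j=\omega_j*(G'_j*\nu_{j+q}-\nu_j).$$

The function in parentheses is nonnegative. Telescoping and the bound $\omega\le C\,\omega*G'_0$ give

$$\sum_j\int D_j\le qJ(g),\qquad\omega_j*\nu_{j+q}\le C(m_j+D_j),\tag{26}$$

with $C$ independent of $q$. We claim that there is $C_1$, independent of $q$, and $\varepsilon=\varepsilon(q)>0$ such that

$$D_j(x)\le\varepsilon m_j(x)\quad\Longrightarrow\quad m_{j+q}(x)\le C_12^{qr^*}m_j(x).\tag{27}$$

By scaling and translation, it suffices to consider a sequence of measures $\mu$ with $m_0(0)=1$ and $D_0(0)\to0$, and to bound $m_q(0)$ along a subsequence. By (26), $\int\omega\nu_q\le C$. We may therefore assume that $G_q*\mu\to\mu'$ and $\nu_q\to\nu$ as measures, when tested against continuous functions that are $o(\omega)$ at infinity.

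Fatou's lemma gives $G'_0*\nu=|G'_0*\mu'|$. Since $|\mu'|\le\nu$ and $G'_0>0$, this forces $\mu'=e\nu$ for some unit vector $e$. The constraint $(I-\Pi)\hat\mu=0$ passes to the limit away from the origin, so $\operatorname{supp}\hat\nu\subset Z_e$. Summing (25) over dyadic annuli gives

$$\int_{|y|\le1}\omega_q\,d\nu\le C2^{qr^*}.$$

For $|y|>1$ we have $\omega_q(y)\le C\omega(y)$. Hence $\limsup m_q(0)\le C2^{qr^*}$, with $C$ independent of $q$. This proves (27).

**Summation over levels.** Put

$$X_j=Y_j^{1/(2d+2)},\qquad b(X)=\frac X{1+X},\qquad B_j=\int\nu_j\,b(X_j).$$

Then $0\le B_j\le J(g)$, and (10) gives

$$X_j(y)\le(1+2^j|x-y|)^{1/2}X_j(x).\tag{28}$$

On the set where $D_j\le\varepsilon m_j$, estimate (27) gives

$$X_{j+q}\le\vartheta X_j,\qquad\vartheta=\big(C_12^{q(r^*-2k)}\big)^{1/(2d+2)}.$$

Since $2k>r^*$, we can fix $q$ so large that $1/\vartheta\ge2\int(1+|y|)^{1/2}G'_0(y)\,dy$. The function $P\mapsto b(X/P)$ is convex and decreasing. Jensen's inequality and (28) thus yield

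$$b(\vartheta X_j)\le G'_j*b(X_j/2).$$

Now let $I$ be a dyadic cube of side $2^{-j}$ containing a point $x$ with $D_j(x)>\varepsilon m_j(x)$. By (26) and (10),

$$\int_I\nu_{j+q}\le C|I|(m_j+D_j)(x)\le C\int_ID_j.$$

Combining the two regions, we obtain

$$B_{j+q}\le\int(G'_j*\nu_{j+q})\,b(X_j/2)+C\int D_j\le\int\nu_j\,b(X_j/2)+C\int D_j.$$

Let

$$\gamma(X)=b(X)-b(X/2)=\frac X{(1+X)(2+X)}.$$

Summing over $j$ and using (26), we find $\sum_j\int\nu_j\gamma(X_j)\le CJ(g)$.

The derivative of $\log\gamma$ with respect to $\log X$ has absolute value at most one. Hence (28) gives $\omega_j*\gamma(X_j)\le C\gamma(X_j)$, and therefore

$$\sum_j\int m_j\gamma(X_j)\le CJ(g).$$

Finally, $m_j\gamma(X_j)=\tau_jY_j\gamma(X_j)\ge c\,\tau_j\min(Y_j^2,1)$. This proves (11).

## Appendix II

Estimate (16) is a case of the commutator theorems of [14] and [10]; we include a direct proof. Let $M$ be linear and bounded on $L_{3/2}$ and $L_3$. Let $\Omega(u)=u\,\Theta(\log|u|)$, with $\Theta$ bounded and Lipschitz. By dominated convergence, we may assume that $\Theta'$ has compact support. Then

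$$M\Omega(u)-\Omega(Mu)=\int_{\mathbb R}\Theta'(y)K_y\,dy,$$

where

$$K_y=M(u1_{|u|>e^y})-(Mu)1_{|Mu|>e^y}=(Mu)1_{|Mu|\le e^y}-M(u1_{|u|\le e^y}).$$

Estimate the first expression in $L_{3/2}$ and the second in $L_3$. Fubini's theorem gives

$$\int_{\mathbb R}\Big(e^{y/2}\|K_y\|_{3/2}^{3/2}+e^{-y}\|K_y\|_3^3\Big)dy\le C\big(\|u\|^2+\|Mu\|^2\big)\le C\|u\|^2.$$

For $v\in L_2$, Young's inequality gives

$$|K_yv|\le\begin{cases}e^{-y}|K_y|^3+e^{y/2}|v|^{3/2},&|v|>e^y,\\ e^{y/2}|K_y|^{3/2}+e^{-y}|v|^3,&|v|\le e^y.\end{cases}$$

Thus $\iint|K_yv|\,dx\,dy\le C(\|u\|^2+\|v\|^2)$. Taking the supremum over $v$ with $\|v\|=\|u\|$, we conclude that

$$\|M\Omega(u)-\Omega(Mu)\|\le C\operatorname{Lip}(\Theta)\,\|u\|.$$
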